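\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Randomly weighted absorbers]{Randomly weighted absorbers, eigenvectors near a subspace, and the decay of damped waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

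\begin{abstract}
A complex shift along a subspace $W$ is meant to expose the eigenvectors of a self-adjoint operator that lie near $W$. The shifted operator is not normal, and we show that the vectors it returns can be almost orthogonal to the one sought, for all shifts in any prescribed compact range. Non-normality is also the obstacle to reading the decay of damped waves from their eigenvalues.

We prove that a real random weight on the absorbing term removes this obstacle up to a logarithm. For real operators with polynomial eigenvalue counts and nondegenerate weights, almost surely all non-real eigenvalues are simple, with condition numbers polynomial in the frequency and the inverse decay rate. On the real axis, the resolvent norm is then governed by the distance to the spectrum, with a logarithmic loss. Consequently, eigenvectors whose squared distance to $W$ is below an inverse logarithm are recovered without any assumption on spectral gaps. For the wave equation on a closed manifold or a bounded Dirichlet domain, with any bounded nonnegative damping, the optimal polynomial decay exponent is given by the eigenvalues of a small random reweighting. A spectral gap that survives all small reweightings forces exponential decay of regular solutions.
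\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}
Absorption sorts waves according to where they live. If energy is removed outside some region, the modes that persist should be those concentrated inside it. This principle is used to compute localized states, and, read in the other direction, to predict how fast a damped system comes to rest. Darrow and Ovall~\cite{DO}, following Ovall and Reid~\cite{OR}, apply it to the following task. Here $\cL$ is self-adjoint with compact resolvent, $Q$ is the orthogonal projector onto a closed subspace $W$, and $\delta(v)=\|(I-Q)v\|/\|v\|$.
\begin{equation}\tag{T}\label{Task}
\parbox{\dimexpr\linewidth-5em}{Decide whether $\cL$ has eigenpairs $(\lambda,\psi)$ with $\lambda\in[\lambda_-,\lambda_+]$ and $\delta(\psi)\le\delta^*$, and if so, compute them.}
\end{equation}

Their method computes the eigenpairs of $\cL(s)=\cL+\ii sQ$ with imaginary part near $s$. It rests on the expectation that $\psi$ is close to the span of the eigenvectors with eigenvalues near $\lambda+\ii s$. The preprint version of \cite[Theorem 2.2]{OR} asserts this for every $s$, by an argument that treats $\cL(s)$ as normal. The guarantee in~\cite{DO} instead requires $s$ to be less than half the gap between $\lambda$ and the rest of the spectrum. That gap is unknown in advance, and it is small in the crowded intervals for which the method was designed. The difficulty is real: by Proposition~\ref{Failure}, the expectation can fail for all $s$ in a prescribed range at once, even while the eigenvalue is detected correctly.

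Behind this lies a general question about operators $\cA=\cL-\ii\Gamma$ with $\Gamma\ge0$. \emph{Must an approximate eigenvector with a real eigenvalue be close to a combination of true eigenvectors with nearby eigenvalues?} In dimension $N$, the resolvent on the boundary of the numerical range can exceed the inverse distance to the spectrum by a factor of order $N$; see Davies and Simon~\cite{DS} for the sharp result on contractions. The passage from quasimodes to resonances likewise loses a power of the frequency~\cite{TZ,Ste}.

For the damped wave equation, the question becomes whether eigenvalues determine decay. They do on an interval, for dampings of bounded variation~\cite{CZ}. In higher dimensions they do not determine the decay of all finite-energy solutions~\cite{Leb,Ren1}. For regular solutions, exponential decay and eigenfunction expansions have been obtained from resolvent estimates under geometric hypotheses~\cite{Hit,Sch,Non}. Renardy~\cite{Ren2} showed that spectrally determined growth is generic among abstract bounded perturbations, but these are not dampings.

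In this paper we answer the question affirmatively, up to a logarithm, after multiplying the absorber by a real random weight. Neither $\cL$ nor the support of the absorber is changed. We assume that $\cL$ is real with a polynomial eigenvalue count and that the weight is nondegenerate; see (A1) and (A2) below. With probability $1-\eps$, for all $\lambda\in\RR$, $0<\rho\le1$ and $v\in\Dom(\cL)$,
\begin{equation}\label{Headline}
\dist(v,E)\le\frac C\rho\,\log\frac{M(2+|\lambda|)}{\eps\rho}\;\|(\cA-\lambda)v\|~.
\end{equation}
Here $E$ is spanned by the eigenvectors of $\cA$ with eigenvalues within $\rho$ of $\lambda$, and $M$ is a structural constant, of order $N$ for matrices. No gap appears. There are three main consequences.
\begin{enumerate}
\item For any fixed $s$, with high probability, the weighted shift captures all eigenvectors sought in \eqref{Task}, provided that $(\delta^*)^2$ times a logarithm is small (Theorem~\ref{Recovery}).
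\item For \emph{every} nontrivial bounded damping $a_0\ge0$ on a connected closed manifold or bounded Dirichlet domain, the optimal polynomial decay exponent is almost surely given by the eigenvalues for $a_0(1+V)$. The random function $V$ is as small as we wish in $C^m$, for any fixed $m$ (Theorem~\ref{WaveGeneric}).
\item If all such small reweightings have a spectral gap, then regular solutions for $a_0$ decay exponentially (Theorem~\ref{WaveEvery}). This statement involves no randomness and no dynamical hypothesis.
\end{enumerate}

Regularization by noise has a substantial history. Dense random perturbations, complex or real, give matrices polynomial condition numbers~\cite{BKMS,BGKS,JSS}, whereas diagonal ones in general do not~\cite{EKN}. Sj\"ostrand~\cite{Sjo} proved Weyl laws under multiplicative random perturbations, and we borrow his observation that complex symmetry lets a multiplication operator couple left and right vectors. Our mechanism is that an ill-conditioned eigenvalue must move quickly when the weight changes, while potential theory forbids quick motion for most weights.

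Section~\ref{Theory} contains the general theory and the counterexample. Section~\ref{Algorithm} turns the theory into a procedure for \eqref{Task}, and Section~\ref{Applications} treats damped waves.

\section{Theoretical Results}\label{Theory}
Let $\cH$ be the complexification of a real Hilbert space, with inner product linear in the first argument, and put $[u,v]=\ip{u}{\bar v}$. An operator is \emph{real} if it commutes with conjugation. Real self-adjoint operators are symmetric for the bilinear form $[\cdot,\cdot]$. We fix a real self-adjoint operator $\cL$ with compact resolvent.

Let $\omega=(\omega_j)_{j\ge1}$ be a finite or infinite sequence of independent variables, uniform on $[-1,1]$. A \emph{random absorber} is a family of real operators $0\le\Gamma(\omega)\le I$, strongly continuous for the product topology, such that increasing $\omega_j$ by $t$ adds $tB_j$ to $\Gamma$, for a fixed operator $B_j$. We call $(\cL,\Gamma)$ \emph{admissible}, with constants $M\ge2$ and $p\ge1$, if the following hold for all $r\ge2$.
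\begin{itemize}
\item[(A1)] $\cL$ has at most $(Mr)^p$ eigenvalues in $[-r,r]$, counted with multiplicity.
\item[(A2)] If $\|u\|=1$, $\|\cL u\|\le r$ and $\ip{\Gamma(\omega)u}{u}\ge1/r$ for some $\omega$, then $|[B_ju,u]|\ge j^2(Mr)^{-p}$ for some $j$.
\end{itemize}

\begin{example}[Diagonal Weights]\label{Diagonal}
Suppose that $P=I-Q$ is real. Let $(e_j)$ be a real orthonormal basis, and let $\pi_n$ project onto its first $n$ elements. Assume that, for some $K\ge1$ and $\sigma>0$,
\begin{equation}\label{Approx}
\|(I-\pi_n)u\|\le Kn^{-\sigma}(\|\cL u\|+\|u\|)\quad,\quad n\ge1~.
\end{equation}
Such bases exist whenever $\cL$ has a polynomial eigenvalue count. For an $N\times N$ matrix, every real orthonormal basis works with $K=N$ and $\sigma=1$. Set
\[\Gamma=P\,\mathrm{diag}\Big(\frac{3+\omega_j}4\Big)P\quad,\quad\text{so that}\quad\tfrac12P\le\Gamma\le P~.\]
Take $n=\lceil(4Kr^2)^{1/\sigma}\rceil$. A unit vector with $\|\cL u\|\le r$ has $\|(I-\pi_n)u\|\le1/(2r)$, so $\cL$ has at most $n$ eigenvalues in $[-r,r]$. For $u$ as in (A2), we have $1/r\le\ip{Pu}{u}\le\|\pi_nPu\|+1/(2r)$. Hence $|[B_ju,u]|=\frac14|\ip{Pu}{e_j}|^2\ge1/(16r^2n)$ for some $j\le n$. The pair is therefore admissible with $M=2K$ and $p$ depending only on $\sigma$.

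If $\cL$ or $Q$ is not real, as for magnetic operators, we regard $\cH$ as a real Hilbert space with basis $e_1,\ii e_1,e_2,\dots$ and complexify it. This doubles multiplicities, makes both operators real, and preserves every eigenpair together with its value of $\delta$.
\end{example}

\begin{example}[Multiplicative Weights]\label{Multiplicative}
Let $X$ be a smooth closed connected Riemannian manifold of dimension $d$, with real orthonormal Laplace eigenfunctions $e_j$ and increasing eigenvalues $\nu_j$. A bounded domain in $\RR^d$ is regarded as an open subset of a flat torus. Fix an integer $m\ge0$ and $0<\eta\le1/3$. Choose $b=b(d,m)$ with $\|e_j\|_{C^m}=O(j^{b-2})$, and define
\begin{equation}\label{RandomV}
V=c_0\sum_{j\ge1}j^{-b}\omega_je_j~,
\end{equation}
where $c_0>0$ is any constant for which $\|V\|_{C^m}\le\eta$ for all $\omega$. We use absorbers of the form $a_0(1+V)$.
\end{example}

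The next result supplies (A2) for these weights, with no regularity of $a_0$.

\begin{proposition}\label{Transversal}
There are $p=p(d,m)$ and $c=c(X,m)>0$ with the following property. Let $0\le a_0\le1$ be measurable, $r\ge2$, and $u\in H^1(X)$. If $\|u\|\le1$, $\|\nabla u\|\le r$ and $\int a_0|u|^2\ge1/r$, then
\[\max_j\;j^{-b-2}\Big|\int a_0e_ju^2\Big|\ge cr^{-p}~.\]
\end{proposition}
\begin{proof}
Put $g=\bar u^2/(|u|^2+\kappa)$ with $\kappa=1/(2r\,\mathrm{vol}X)$. Then $|g|\le1$, $\|\nabla g\|\le Cr^{3/2}$, and
\[\int a_0gu^2\ge\int a_0(|u|^2-\kappa)\ge\frac1{2r}~.\]
The function $g_\tau=e^{\tau\Delta}g$ satisfies $|g_\tau|\le1$ and $\|g-g_\tau\|\le\sqrt\tau\|\nabla g\|$. With $q=d+2$, the H\"older and Sobolev inequalities give
\[\Big|\int a_0(g-g_\tau)u^2\Big|\le2\|g-g_\tau\|^{2/q}\|u\|_{L^{2q/(q-1)}}^2\le Cr^2(\tau r^3)^{1/q}~.\]
This is at most $1/(4r)$ if $\tau$ is a small multiple of $r^{-3q-3}$. Expanding $g_\tau$ in the $e_j$, we obtain
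\[\frac1{4r}\le C\sum_je^{-\tau\nu_j}\Big|\int a_0e_ju^2\Big|~.\]
The claim follows, since $\sum_jj^{b+2}e^{-\tau\nu_j}\le C\tau^{-d(b+3)/2}$ by Weyl's law.
\end{proof}

For instance, let $\cL$ be a uniformly elliptic operator in divergence form on an open set $\Omega\subset X$, with bounded real coefficients and Dirichlet conditions. Let $W=L^2(\Omega_0)$ for a measurable $\Omega_0\subset\Omega$. Since $\|\nabla u\|\le C(\|\cL u\|+\|u\|)$, the local absorber $\Gamma=\frac34(1+V)\chi_{\Omega\setminus\Omega_0}$ is admissible.

From now on $(\cL,\Gamma)$ is admissible and $\cA=\cL-\ii\Gamma$. Through Corollary~\ref{Resolvent}, the letter $C$ denotes constants depending only on $p$. The operator $\cA$ has compact resolvent, and $e^{-\ii t\cA}$ is a contraction for $t\ge0$. An eigenpair $(\mu,\phi)$ with $\|\phi\|=1$ has decay rate
\[\gamma(\mu):=-\Im\mu=\ip{\Gamma\phi}{\phi}\in[0,1]~.\]
We write $\Pi_\mu$ for its spectral projector. Because $\|(\cA-z)^{-1}\|\le1/\Im z$ for $\Im z>0$, real eigenvalues are semisimple and have $\|\Pi_\mu\|\le1$.

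We need two classical facts. First, if $\|B\|\le5$, the singular values of $(\cL+B-6\ii)^{-1}$ are at most six times those of $(\cL-6\ii)^{-1}$. Weyl's inequality and (A1) then give
\begin{equation}\label{Count}
\sum_{\mu\in\Spec(\cL+B)}(2+|\mu|)^{-p-1}\le S_0:=M^C~,
\end{equation}
with algebraic multiplicity. Second, by Keldysh's theorem \cite[Theorem V.10.1]{GK}, a bounded perturbation of a self-adjoint operator with resolvent in a Schatten class has a complete system of root vectors. This applies to $\cA$.

The following lemma says that eigenvalues seldom move quickly.

\begin{lemma}\label{Speed}
Let $\Gamma_*$ and $B$ be real and self-adjoint, of norm at most one, and put $\cA_t=\cL-\ii(\Gamma_*+tB)$. Given $r\ge2$ and $\alpha>0$, let $S$ be the set of $t\in[-1,1]$ for which $\cA_t$ has an eigenpair $(\mu,\phi)$ with
\[|\mu|\le r\quad,\quad|[B\phi,\phi]|>\alpha\,|[\phi,\phi]|~.\]
Then $S$ has Lebesgue measure at most $(Mr)^C/\alpha$.
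\end{lemma}
\begin{proof}
\emph{Step 1: a fast eigenvalue.} Near any parameter and eigenvalue, the problem reduces to that of a holomorphic matrix function \cite[Sections II.1 and VII.1.3]{Kato}. Thus, for $t_0$ outside a countable set $Z$, every eigenvalue of $\cA_{t_0}$ continues as one holomorphic eigenvalue $\mu(t)$ of constant algebraic and geometric multiplicity. Every eigenvector $\phi$ then extends to a holomorphic family $\phi(t)$. By symmetry,
\[0=[(\cA_t-\mu(t))\phi(t),\phi]=-\ii(t-t_0)[\phi(t),B\phi]-(\mu(t)-\mu(t_0))[\phi(t),\phi]~,\]
so $\mu'(t_0)[\phi,\phi]=-\ii[B\phi,\phi]$. For $t_0\in S\setminus Z$, some eigenvalue with $|\mu|\le r$ therefore has $|\mu'(t_0)|>\alpha$.

\emph{Step 2: superharmonic functions.} For $t\in[-1,1]$ the spectrum lies in $|\Im z|\le2$. Two distinct eigenvalues are thus equidistant from at most one point of the line $\Im z=6$. By Fubini's theorem we may fix $z_0\in[0,1]+6\ii$ such that, for almost every $t\in[-1,1]$, distinct eigenvalues have distinct distances from $z_0$.

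For complex $|t|<4$, list the eigenvalues $\mu_j(t)$ with multiplicity by increasing distance from $z_0$, and set
\[v_k(t)=\sum_{j\le k}\log|\mu_j(t)-z_0|\quad,\quad v_0=0~.\]
Then $e^{-v_k(t)}$ is the spectral radius of the $k$th exterior power of the contraction $(\cA_t-z_0)^{-1}$. The logarithm of the spectral radius of a holomorphic family is subharmonic, by Vesentini's theorem \cite[Section 6.4]{Ran}. Hence $v_k$ is nonnegative and superharmonic.

Call $k$ \emph{relevant} if $|\mu_k(t_k)-z_0|\le r+7$ for some $t_k\in[-1,1]$. By \eqref{Count}, the relevant indices are $1,\dots,n$ with $n\le(Mr)^C$. For each of them, $v_k(t_k)\le A:=n\log(r+7)$.

\emph{Step 3: a gradient bound.} We claim that, for relevant $k$ and $\beta>0$,
\begin{equation}\label{Weak}
\big|\{t\in[-1,1]:\ v_k\text{ is harmonic near }t,\ |\nabla v_k(t)|>\beta\}\big|\le CA/\beta~.
\end{equation}
Let $g$ be the Green function of the disk $|t|<4$, and let $\nu$ be the Riesz measure of $v_k$ restricted to $|\zeta|\le3$. Then $v_k=\int g(\cdot,\zeta)\,d\nu(\zeta)+h$, where $h\ge0$ is harmonic for $|t|<3$. Evaluation at $t_k$ gives $\|\nu\|\le CA$ and $h(t_k)\le A$. By Harnack's inequality, $|\nabla h|\le CA$ on $[-1,1]$. At points of $[-1,1]$ outside the support of $\nu$, it follows that
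\[|\nabla v_k(t)|\le\Big|\int\frac{d\nu(\zeta)}{\zeta-t}\Big|+CA~.\]
The part of this integral over $\Im\zeta\le0$ is a Herglotz function of $t$ in the upper half-plane, of modulus at most $\|\nu\|/y$ at $t=\ii y$. It is therefore the Stieltjes transform of a positive measure on $\RR$ of mass at most $\|\nu\|$. By Kolmogorov's weak-type inequality, its boundary values exceed $\beta$ in modulus on a set of measure at most $C\|\nu\|/\beta$. The part over $\Im\zeta>0$ is treated by conjugation. This proves \eqref{Weak} when $\beta$ exceeds a large multiple of $A$, and otherwise \eqref{Weak} is trivial.

\emph{Step 4: conclusion.} Take $t_0\in S\setminus Z$ at which no distances are tied. The eigenvalue from Step 1 occupies positions $k-l+1,\dots,k$, where $l$ is its multiplicity and $k$ is relevant. Near $t_0$, the functions $v_k$ and $v_{k-l}$ are harmonic and differ by $l\log|\mu(t)-z_0|$. One of them thus has gradient larger than $\alpha/(2r+14)$ at $t_0$. Summing \eqref{Weak} over the relevant indices gives $|S|\le CnAr/\alpha$.
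\end{proof}

\begin{theorem}\label{Conditioning}
Let $0<\eps<1$. With probability at least $1-\eps$, every non-real eigenvalue of $\cA$ is algebraically simple and satisfies
\begin{equation}\label{Cond}
\|\Pi_\mu\|\le\frac1\eps\Big(\frac{M(2+|\mu|)}{\gamma(\mu)}\Big)^C~.
\end{equation}
\end{theorem}
\begin{proof}
Let $C_1$ be the exponent in Lemma~\ref{Speed}. For $j\ge1$ and $r\in\{2,4,8,\dots\}$, consider the event that some eigenpair with $|\mu|\le r$ satisfies
\[|[B_j\phi,\phi]|>\eps^{-1}j^2r(Mr)^{C_1}\,|[\phi,\phi]|~.\]
Since $\cL$ has compact resolvent, this is an $F_\sigma$ set. Freezing all variables except $\omega_j$ and applying the lemma, we see that its probability is at most $\eps/(2j^2r)$. These bounds sum to less than $\eps$.

Suppose that none of the events occurs. Given a non-real eigenvalue $\mu$, let $r$ be the least power of two with $r\ge(2+|\mu|)/\gamma(\mu)$. Then (A2) applies to every unit eigenvector $\phi$ for $\mu$, and yields
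\[|[\phi,\phi]|\ge\eps\,r^{-1}(Mr)^{-C_1-p}>0~.\]
A complex subspace of dimension two contains a nonzero vector with $[\phi,\phi]=0$. Also, if an eigenvector has the form $\phi=(\cA-\mu)w$, then $[\phi,\phi]=[w,(\cA-\mu)\phi]=0$. Hence $\mu$ is algebraically simple. Its projector is $\Pi_\mu=[\,\cdot\,,\phi]\phi/[\phi,\phi]$, which has norm $1/|[\phi,\phi]|$.
\end{proof}

We now come to the main estimate, which contains \eqref{Headline}. The bound \eqref{Cond} degenerates for eigenvalues very close to the real axis. We remove those with a Blaschke product, which costs little precisely because they are so close.

\begin{theorem}\label{Main}
On the event of Theorem~\ref{Conditioning}, the following holds for all $\lambda\in\RR$ and $0<\rho\le1$. Let $E$ be the span of the eigenvectors of $\cA$ with $|\mu-\lambda|<\rho$. If $v\in\Dom(\cL)$ and $(\cA-\lambda)v=f+\Gamma^{1/2}g$, then
\[\dist(v,E)\le D\|f\|+\sqrt D\,\|g\|\quad,\quad D=\frac C\rho\log\frac{M(2+|\lambda|)}{\eps\rho}~.\]
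\end{theorem}
\begin{proof}
Among the eigenvalues with $|\mu-\lambda|\ge\rho$, let $\zeta_1,\zeta_2,\dots$ be those satisfying
\[0<\gamma(\mu)\le\rho S_0^{-1}(2+|\mu|)^{-p-1}~,\]
and let $\Sigma$ consist of the others. By \eqref{Count}, \eqref{Cond} and the bound for real eigenvalues,
\begin{equation}\label{Split}
\sum_j\gamma(\zeta_j)\le\rho\quad,\quad\|\Pi_\mu\|\le\eps^{-1}\big(M(2+|\mu|)/\rho\big)^C\ \text{ for }\mu\in\Sigma~.
\end{equation}
For integers $n,J\ge1$, define
\[q_J(z)=\Big(1+\frac{\ii(z-\lambda)}\rho\Big)^{-n}\prod_{j\le J}\frac{z-\zeta_j}{z-\bar\zeta_j}\,\frac{\lambda-\bar\zeta_j}{\lambda-\zeta_j}~,\]
where the product stops if the list of $\zeta_j$ does. Von Neumann's inequality, applied to the Cayley transform of $\cA$, gives $\|q(\cA)\|\le\sup_\RR|q|$ for rational $q$ bounded on the closed lower half-plane. In particular, $q_J(\cA)$ is a contraction.

\emph{The filter contracts toward $E$.} For $\mu\in\Sigma$ put $y_\mu=1+|\mu-\lambda|^2/\rho^2\ge2$. Then $|q_J(\mu)|\le y_\mu^{-n/2}$ and $2+|\mu|\le(2+|\lambda|)y_\mu$. By \eqref{Count} and \eqref{Split}, there is $C_2=C_2(p)$ such that, for $n\ge2C_2$,
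\[\sum_{\mu\in\Sigma}|q_J(\mu)|\,\|\Pi_\mu\|\le\eps^{-1}\big(M(2+|\lambda|)/\rho\big)^{C_2}\,2^{C_2-n/2}~.\]
Fix $n\le C\log\big(M(2+|\lambda|)/(\eps\rho)\big)$ so that the right side is at most $1/2$.

Let $w$ be a finite combination of eigenvectors. For large $J$, the filter annihilates its components at the $\zeta_j$, so
\[\limsup_{J\to\infty}\dist(q_J(\cA)w,E)\le\tfrac12\|w\|~.\]
All eigenvalues are semisimple, so such $w$ are dense by Keldysh's theorem. The inequality thus extends to all $w\in\cH$. Since $q_J(\cA)E\subset E$, we conclude that
\begin{equation}\label{Contract}
\limsup_{J\to\infty}\dist(q_J(\cA)v,E)\le\tfrac12\dist(v,E)~.
\end{equation}

\emph{The filter barely moves $v$.} Let $h(z)=(q_J(z)-1)/(z-\lambda)$, which is regular at $\lambda$ because $q_J(\lambda)=1$. For real $x$ with $|x-\lambda|\le\rho/2$,
\[|q_J'(x)|\le\frac n\rho+\sum_j\frac{2\gamma(\zeta_j)}{|x-\zeta_j|^2}\le\frac{n+8}\rho=:D_0~.\]
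Hence $|h(x)|\le\min\{D_0,2/|x-\lambda|\}$ on all of $\RR$. This gives $\|h(\cA)\|\le D_0$ and $\|h\|_{L^2(\RR)}^2\le8D_0$.

By partial fractions and Plancherel's theorem, $h(\cA)=\int_0^\infty k(t)e^{-\ii t\cA}dt$ with $\|k\|_{L^2}^2\le4D_0/\pi$. The energy identity for the adjoint semigroup gives
\[\int_0^\infty\|\Gamma^{1/2}e^{\ii t\cA^*}w\|^2dt\le\tfrac12\|w\|^2~.\]
By duality and Cauchy--Schwarz, $\|h(\cA)\Gamma^{1/2}\|\le\sqrt{D_0}$. Therefore
\[\|q_J(\cA)v-v\|=\|h(\cA)(f+\Gamma^{1/2}g)\|\le D_0\|f\|+\sqrt{D_0}\|g\|~.\]
Together with \eqref{Contract}, this proves the theorem for any $D\ge4D_0$.
\end{proof}

The resolvent norm on the real axis, unlike the spectrum, is insensitive to reweighting. The random spectrum thus carries information about deterministic operators.

\begin{corollary}\label{Resolvent}
On the same event, let $\Gamma_0$ be any self-adjoint operator with $\frac12\Gamma\le\Gamma_0\le2\Gamma$. For real $\lambda\notin\Spec(\cA)$, put $\rho=\min\{1,\dist(\lambda,\Spec(\cA))\}$. Then
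\[\frac1{10\,\dist(\lambda,\Spec(\cA))}\le\|(\cL-\ii\Gamma_0-\lambda)^{-1}\|\le\frac C\rho\log\frac{M(2+|\lambda|)}{\eps\rho}~.\]
\end{corollary}
\begin{proof}
Let $R=(\cA-\lambda)^{-1}$. Its norm is at least $1/\dist(\lambda,\Spec(\cA))$, and at most $D$ by Theorem~\ref{Main} with $E=\{0\}$. Since $\Gamma$ and $\Gamma_0$ have the same kernel, $\cA$ and $\cL-\ii\Gamma_0$ have the same real eigenvalues. Thus $R_0=(\cL-\ii\Gamma_0-\lambda)^{-1}$ exists.

Taking imaginary parts shows that $\|\Gamma^{1/2}R\|^2\le\|R\|$ and $\|R_0\Gamma_0^{1/2}\|^2\le\|R_0\|$. The identity $R_0-R=\ii R_0(\Gamma_0-\Gamma)R$ then gives $\|R_0-R\|^2\le8\|R_0\|\|R\|$. The two norms therefore differ by a factor of at most $(\sqrt2+\sqrt3)^2<10$.
\end{proof}

We return to \eqref{Task}, and replace $\cL(s)$ by the \emph{weighted shift}
\[\cL_\omega(s)=\cL+\ii s(I-\Gamma)~.\]

\begin{theorem}\label{Recovery}
Let $\cL$, $Q$ and $\Gamma$ be as in Example~\ref{Diagonal}, and fix $s>0$ and $0<\eps<1$. With probability at least $1-\eps$, every eigenpair $(\lambda,\psi)$ of $\cL$ with $\|\psi\|=1$ satisfies, for all $0<\rho\le1$,
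\begin{equation}\label{Rec}
\dist(\psi,E_\rho)^2\le C\,\frac{\delta(\psi)^2}\rho\,\log\frac{K(1+s)(2+|\lambda|/s)}{\eps\rho}~.
\end{equation}
Here $E_\rho$ is spanned by the eigenvectors of $\cL_\omega(s)$ with eigenvalues within $s\rho$ of $\lambda+\ii s$, and $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
We have $\cL_\omega(s)=s\cA+\ii s$ with $\cA=\cL/s-\ii\Gamma$. The operator $\cL/s$ satisfies \eqref{Approx} with $K(1+s)$ in place of $K$. Apply Theorem~\ref{Main} at $\lambda/s$ with $f=0$ and $g=-\ii\Gamma^{1/2}\psi$, noting that $\|g\|\le\delta(\psi)$.
\end{proof}

The same proof applies to the local absorber described after Proposition~\ref{Transversal}, with constants depending on the data. We next show that the weights are needed, and that merely choosing $s$ at random would not do. The construction uses a directed chain of Hatano--Nelson type~\cite{HN}.

\begin{proposition}\label{Failure}
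Let $0<s_0<s_1$ and $0<\eta<1/2$. There are a real symmetric matrix $\cL$, a real orthogonal projector $Q$, and a unit eigenvector $\psi$ of $\cL$ with $\delta(\psi)\le\eta$, such that the following holds for every $s\in[s_0,s_1]$. The matrix $\cL(s)$ has exactly one eigenvalue with imaginary part at least $3s/4$. It is simple, and its unit eigenvector $\phi$ satisfies $|\ip\phi\psi|\le\eta$.
\end{proposition}
\begin{proof}
By scaling, assume that $s_1=1/2$. Put $\theta=\eta/2$, and let $N$ be large. We work on $\CC^2\oplus\CC^{2N}\oplus\CC^{2N}$, with bases $(f_0,f_1)$, $(e_k)$ and $(e_k')$. Let $P=I-Q$ project onto the span of
\[\theta f_0+\sqrt{1-\theta^2}f_1\quad,\quad e_{2j-1}-e_{2j}\quad,\quad e'_{2j-1}-e'_{2j}\qquad(1\le j\le N)~.\]
Define $(Tu)_k=\frac\ii2(u_{k-1}-u_{k+1})$, with $u_0=u_{2N+1}=0$, and
\[\cL=\big(Nf_1f_1^*\oplus T\oplus(-T)\big)+N^{-2}\big(f_0(e_1+e_1')^*+(e_1+e_1')f_0^*\big)~.\]
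Both $\cL$ and $P$ commute with the conjugation $(x,u,u')\mapsto(\bar x,\bar u',\bar u)$, so they are real matrices in a suitable orthonormal basis. The eigenvalues $\cos(\pi k/(2N+1))$ of $T$ have modulus at least $c/N$. Hence $\cL$ has a unit eigenvector $\psi=f_0+O(1/N)$, and $\delta(\psi)=\theta+O(1/N)$.

Consider $\cL(s)-\ii s=\cL-\ii sP$. Each chain block is tridiagonal with diagonal $-\ii s/2$, and the products of opposite off-diagonal entries are $(1-s^2)/4$ and $1/4$. A diagonal similarity fixing $f_0,f_1,e_1,e_1'$ turns these blocks into Hermitian matrices minus $\ii s/2$. The $2\times2$ block is diagonalized by a matrix $I+O(1/N)$, and its eigenvalues are $-\ii s\theta^2$ and $N-\ii s(1-\theta^2)$ up to $O(1/N)$. Thus $\cL-\ii sP$ is similar to a normal matrix plus $O(N^{-2})$. It has exactly one eigenvalue with $\Im\mu\ge-s/4$, namely a simple one $\mu=-\ii s\theta^2+O(1/N)$.

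Let $\phi=(x,u,u')$ be its unit eigenvector, and write $\mu+\ii s/2=\ii y/2$. The eigenvalue equation on the first chain gives, for $1\le j<N$,
\[u_{2j+1}=(1+s)u_{2j-1}-yu_{2j}\quad,\quad(1-s)u_{2j+2}=u_{2j}-yu_{2j+1}~.\]
The eigenvalues of the transfer matrix $F:(u_{2j-1},u_{2j})\mapsto(u_{2j+1},u_{2j+2})$ are the roots of
\[(1-s)\xi^2-(2-s^2+y^2)\xi+(1+s)~.\]
At the limiting value $y=s(1-2\theta^2)$, this polynomial is positive at $\xi=1$. Its roots are conjugate or positive, with product greater than one. Both therefore lie outside the closed unit disk. By compactness, $\|F^{-j}\|\le Ce^{-cj}$ uniformly for $s\in[s_0,1/2]$ and large $N$.

It follows that $|u_1|+|u_2|\le Ce^{-cN}$. The equation in row $e_1$ now gives $|\ip\phi{f_0}|\le CN^2e^{-cN}$. Hence $\ip\phi\psi=O(1/N)$, uniformly in $s$.
\end{proof}

\section{Algorithm Template}\label{Algorithm}
Theorem~\ref{Recovery} places each target near a computed \emph{subspace}, so post-processing should act on that subspace as a whole. We keep the setting of the theorem, and choose $\rho\le1$ so that the right side of \eqref{Rec} is at most $1/2$ whenever $\delta(\psi)\le\delta^*$ and $\lambda\in[\lambda_-,\lambda_+]$. This is possible when $(\delta^*)^2$ times the logarithm is small enough. The search radius $s\delta^*$ of~\cite{DO} is allowed when $\delta^*$ times the logarithm is small enough.

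Given a finite-dimensional space $E$ with orthogonal projector $P_E$, and an interval $J=[x-h,x+h]$, define
\[w(J)=h\,\Im\,\mathrm{tr}\big(P_E(\cL-x-\ii h)^{-1}\big)~.\]
Evaluating $w(J)$ takes $\dim E$ shifted linear solves with $\cL$.

\begin{algorithm}
\caption{Weighted Complex Shift}\label{Alg}
\begin{algorithmic}[1]
\State draw $\omega$
\State compute the invariant subspace $E$ of $\cL_\omega(s)$ for the eigenvalues within $s\rho$ of $[\lambda_-,\lambda_+]+\ii s$
\If{$E=\{0\}$}
\State \textbf{return} no targets \Comment{Thm.~\ref{Recovery}}
\EndIf
\State $\mathcal J\gets\{[\lambda_-,\lambda_+]\}$
\For{$k$ rounds}
\State bisect each interval of $\mathcal J$, keeping the halves with $w(J)\ge1/4$
\EndFor
\State \textbf{return} $E$ and $\mathcal J$ \Comment{Prop.~\ref{Bisection}}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{Bisection}
Let $n=\dim E$. With probability at least $1-\eps$, Algorithm~\ref{Alg} reports no targets only if none exist. Otherwise it returns at most $12n$ intervals of length $2^{-k}(\lambda_+-\lambda_-)$, which contain all eigenvalues sought in \eqref{Task}. The bisection uses at most $24n^2k$ shifted solves.
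\end{proposition}
\begin{proof}
The measure $\nu(S)=\mathrm{tr}(P_E\chi_S(\cL))$ has mass $n$, and
\[w(J)=\int\frac{h^2}{(y-x)^2+h^2}\,d\nu(y)~.\]
On the event of Theorem~\ref{Recovery}, each target has $\nu(\{\lambda\})\ge\|P_E\psi\|^2\ge1/2$. Thus $E\ne\{0\}$, and $w(J)\ge1/4$ for every $J$ containing $\lambda$. The centers in one round lie on a grid of spacing $2h$, so the values $w(J)$ in that round sum to at most $(1+\pi/2)n<3n$. At most $12n$ intervals survive each round, and the operation count follows.
\end{proof}

This count concerns the bisection only, and does not involve the number of eigenvalues of $\cL$ in the interval. The size of $E$ reflects approximate solutions of \eqref{Task}: each unit eigenvector $\phi$ contributing to it has $\ip{\Gamma\phi}\phi\le\rho$, and therefore
\[\delta(\phi)^2\le2\rho\quad,\quad\|(\cL-\Re\mu)\phi\|\le s\sqrt\rho~.\]
Once a simple target eigenvalue has been isolated, block inverse iteration started from $E$ produces its eigenvector, since $\|P_E\psi\|^2\ge1/2$. As in~\cite{DO}, candidates must finally be tested against $\delta^*$.

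\section{Applications to Damped Waves}\label{Applications}
Let $\Omega$ be a nonempty connected open subset of the closed manifold $X$, possibly $X$ itself. No regularity of its boundary is assumed. For a damping $0\le a\in L^\infty(\Omega)$, consider
\[\partial_t^2u-\Delta u+a\,\partial_tu=0\]
with Dirichlet conditions. Put $\Lambda=\sqrt{-\Delta}$ and $U=(\Lambda u,\ii\partial_tu)$, so that $\|U\|^2$ is twice the energy. On $\cH=\mathrm{Range}(\Lambda)\oplus L^2(\Omega)$, the equation reads
\[\ii\partial_tU=\cA_aU\quad,\quad\cA_a=\begin{pmatrix}0&\Lambda\\\Lambda&0\end{pmatrix}-\ii\begin{pmatrix}0&0\\0&a\end{pmatrix}~.\]
We assume throughout that $a>0$ on a set of positive measure. Nodal sets of Laplace eigenfunctions have measure zero, so $\cA_a$ has no real eigenvalues.

We compare two quantities defined by the spectrum,
\[G(a)=\inf_{\mu\in\Spec(\cA_a)}\gamma(\mu)\quad,\quad\beta(a)=\limsup_{\mu\in\Spec(\cA_a),\ |\mu|\to\infty}\frac{\log(1/\gamma(\mu))}{\log|\mu|}\in[0,\infty]~,\]
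with the exponential rate and the polynomial exponent of decay,
\begin{align*}
\alpha_k(a)&=-\limsup_{t\to\infty}t^{-1}\log\|e^{-\ii t\cA_a}(\cA_a-\ii)^{-k}\|~,\\
\theta(a)&=\sup\{\theta\ge0:\ \|e^{-\ii t\cA_a}(\cA_a-\ii)^{-1}\|=O(t^{-\theta})\}~.
\end{align*}
Testing on eigenvectors gives $0\le\alpha_k\le G$ and $\theta\le1/\beta$. The issue is whether these upper bounds are attained.

\subsection{Decay Rates from a Random Spectrum}
\begin{theorem}\label{WaveGeneric}
Fix a damping $a_0$ and an integer $m\ge0$, and let $a=a_0(1+V)$ with $V$ as in \eqref{RandomV}. There is $k_0=k_0(d,m)$ such that the following hold almost surely.
\begin{enumerate}
\item All eigenvalues of $\cA_a$ are algebraically simple.
\item Put $\rho(\lambda)=\min\{1,\dist(\lambda,\Spec(\cA_a))\}$. There is $C_\omega<\infty$ such that, for both $a'=a$ and $a'=a_0$, and all real $\lambda$,
\[\frac1{10\,\dist(\lambda,\Spec(\cA_a))}\le\|(\cA_{a'}-\lambda)^{-1}\|\le\frac{C_\omega}{\rho(\lambda)}\log\frac{2+|\lambda|}{\rho(\lambda)}~.\]
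\item $\theta(a_0)=\theta(a)=1/\beta(a)$.
\item If $\beta(a)<\infty$, then for all large $k$ and all $t\ge0$,
\begin{equation}\label{Expansion}
e^{-\ii t\cA_a}(\cA_a-\ii)^{-k}=\sum_\mu e^{-\ii t\mu}(\mu-\ii)^{-k}\,\Pi_\mu~,
\end{equation}
with absolute convergence in operator norm.
\item $\alpha_k(a)=G(a)$ for all $k\ge k_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide $\cA_a$ by $2\|a_0\|_\infty$. By min--max, the Dirichlet eigenvalue count of $\Omega$ is bounded by that of $X$, which gives (A1). Since $\|\nabla U_2\|=\|\Lambda U_2\|$, Proposition~\ref{Transversal} applies to the zero extension of $U_2$, with $r$ replaced by a fixed multiple of $r$. This gives (A2), with $p$ depending only on $d$ and $m$. Almost every $\omega$ lies in the event of Theorem~\ref{Conditioning} for some $\eps$. That theorem and Corollary~\ref{Resolvent} give (1) and (2).

For (3) we use the theorem of Borichev and Tomilov~\cite{BT}. For a bounded Hilbert space semigroup $e^{-\ii t\cA}$ with no real spectrum, and $\nu>0$, it states that $\|(\cA-\lambda)^{-1}\|=O(|\lambda|^\nu)$ if and only if $\|e^{-\ii t\cA}(\cA-\ii)^{-1}\|=O(t^{-1/\nu})$.

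If $\beta(a)<\nu'<\nu$, then $\rho(\lambda)\ge c(2+|\lambda|)^{-\nu'}$. By (2), the resolvent of $\cA_{a'}$ is $O(|\lambda|^\nu)$. Conversely, if that resolvent is $O(|\lambda|^\nu)$, the lower bound in (2) at $\lambda=\Re\mu$ gives $\gamma(\mu)\ge c|\mu|^{-\nu}$ for large $\mu\in\Spec(\cA_a)$, so $\beta(a)\le\nu$. This proves (3).

If $\beta(a)<\infty$, then \eqref{Cond} bounds $\|\Pi_\mu\|$ by a power of $2+|\mu|$. By \eqref{Count}, the series \eqref{Expansion} converges absolutely for large $k$. Its two sides agree on eigenvectors, whose span is dense. This proves (4).

If $G(a)>0$, the power just used depends only on $p$. The series then converges for $k\ge k_0(d,m)$ and has norm $O(e^{-G(a)t})$, which proves (5). If $G(a)=0$, then (5) is trivial.
\end{proof}

\begin{remark}[The Logarithm]
When $G(a)>0$, part (2) bounds the resolvent by $O(\log|\lambda|)$. L\'eautaud~\cite{Lea} proved a logarithmic lower bound, along a sequence of frequencies, for H\"older dampings on closed manifolds that violate the geometric control condition. Whenever both results apply, the upper bound in (2) has the exact order.
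\end{remark}

\subsection{Robust Spectral Gaps}
Part (5) concerns the random damping. We transfer it to the given one by complexifying the size of the weight and using subharmonicity, a device familiar from Herman's work on Lyapunov exponents~\cite{Her}.

\begin{theorem}\label{WaveEvery}
For every damping $a_0$, every $m\ge0$ and every $k\ge k_0(d,m)$,
\[\lim_{\eta\to0}\ \inf_{\|V\|_{C^m}\le\eta}G\big(a_0(1+V)\big)\le\alpha_k(a_0)\le G(a_0)~,\]
where $V$ ranges over real functions on $X$. Moreover, if $G(a_0(1+V))>0$ for all real $V$ in some $C^m$ neighborhood of zero, with no uniformity assumed, then $\alpha_k(a_0)>0$.
\end{theorem}
\begin{proof}
Take $V$ as in \eqref{RandomV}. For complex $|z|<2$, let $\cA(z)$ be the operator with coefficient $a_0(1+zV)$. This coefficient has nonnegative real part, so $e^{-\ii t\cA(z)}$ and $(\cA(z)-\ii)^{-1}$ are contractions. They are holomorphic in $z$, and hence
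\[w_t(z)=\log\|e^{-\ii t\cA(z)}(\cA(z)-\ii)^{-k}\|\]
is continuous, subharmonic and nonpositive.

For each nonzero $z\in[-1,1]$, the function $zV$ has the law \eqref{RandomV} with $|z|c_0$ in place of $c_0$. By Theorem~\ref{WaveGeneric}(5) and Fubini's theorem, we may fix $\omega$ such that
\[\limsup_{t\to\infty}w_t(z)/t=-G\big(a_0(1+zV)\big)\quad\text{for almost every }z\in[-1,1]~.\]

Let $0<y<1$. For each non-real point of the circle $|z|=y$, take the harmonic measure of the half of the unit disk containing it, restricted to $[-1,1]$. Let $\nu_y$ be the average of these measures over the circle. It is absolutely continuous and nonzero, and its mass tends to one as $y\to0$.

The sub-mean inequality on the circle, followed by the maximum principle in the two half-disks, gives $w_t(0)\le\int w_t\,d\nu_y$. Here we discarded the boundary arcs, on which $w_t\le0$. Fatou's lemma, applied to $-w_t/t$, now yields
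\[\alpha_k(a_0)\ge\int_{-1}^1G\big(a_0(1+zV)\big)\,d\nu_y(z)~.\]
Letting $y\to0$ and then $\eta\to0$ proves the first assertion. Under the hypothesis of the second, the integrand is positive everywhere once $\eta$ is small.
\end{proof}

In particular, solutions with data in $\Dom(\cA_{a_0}^k)$ can decay at a smaller exponential rate than $G(a_0)$ only if $V\mapsto G(a_0(1+V))$ fails to be lower semicontinuous at $V=0$.

\section{Concluding Remarks}\label{Conclusions}
For admissible pairs, a real random weight makes $\cL-\ii\Gamma$ behave on the real axis like a normal operator, up to a logarithm. This gives the complex shift method an eigenvector guarantee that it lacks in unweighted form, and it expresses decay rates of damped waves through eigenvalues without any geometric hypothesis.

Several limitations remain. The bound \eqref{Cond} deteriorates as $\gamma(\mu)\to0$, so the expansion \eqref{Expansion} is proved only when $\beta(a)<\infty$. Our multiplicative weights have arbitrary but finite smoothness, and the spaces $\Dom(\cA_a^k)$ depend on the damping. We do not know whether some damping has $\alpha_k<G$ for every $k$. Finally, we have not optimized the exponents or tested Algorithm~\ref{Alg} numerically.

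\end{document}
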